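# The price of independent ensembles in multilevel ensemble Kalman methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Monte Carlo can accelerate an ensemble Kalman method in two ways: particles of all accuracy levels can interact in a single ensemble, or many ensembles can evolve separately and be combined afterwards. Experiments have found the two to differ by a constant factor. We show that the gap can be polynomial and determine its exponent. Suppose the level-$\ell$ model has error $2^{-\beta\ell/2}$ and cost $2^{\gamma\ell}$, and the exact model has $s$ derivatives. For ensemble Kalman filters, the best worst-case cost exponent of any multiple-ensemble strategy is then $\max\{2,\,2\gamma/\beta+2/s\}$, against $\max\{2,\,2\gamma/\beta\}$ for a single ensemble. The same gap holds for ensemble Kalman inversion. For Lipschitz models, no multiple-ensemble strategy improves on single-level simulation. The optimal exponent is attained by an antithetic coupling of arbitrary order. Nondegenerate noise, as in ensemble Kalman sampling, closes the gap.

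## 1 Introduction

This paper concerns the cost of computing the mean-field limit of an ensemble Kalman method from a hierarchy of approximate forward models. There are two families of multilevel Monte Carlo (MLMC) algorithms for this task, which Bouillon, Ingelaere and Samaey [2] named *single-ensemble* and *multiple-ensemble* MLMC. They analyzed the first family for a general class of methods, and proposed developing the second and comparing the two.

We make this comparison against all multiple-ensemble strategies at once.

### 1.1 Ensemble Kalman methods

Let $u_n^j$ be particle $j$ at time $n$, let $v_n^j=\mathcal G(u_n^j)$ be its image under the forward model, and let $\xi_n^j\sim\mathcal N(0,I)$. Sample means $E(\cdot)$ and sample covariances $C(\cdot)$ are normalized by the ensemble size. The matrices $\Gamma,\Gamma_0$ are positive definite, the steps $\tau_n$ are positive, and the data are fixed.

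**Example 1** (Ensemble Kalman filter, EnKF [8]). With $K_n=C(\boldsymbol v_n)H^\top(HC(\boldsymbol v_n)H^\top+\Gamma)^{-1}$,
$$u_{n+1}^j=v_n^j+K_n\bigl(y_{n+1}-Hv_n^j+\sqrt\Gamma\,\xi_n^j\bigr).$$

**Example 2** (Deterministic ensemble Kalman filter, DEnKF [19]). With the same gain,
$$u_{n+1}^j=v_n^j+K_n\bigl(y_{n+1}-\tfrac12H(v_n^j+E(\boldsymbol v_n))\bigr).$$

**Example 3** (Ensemble Kalman inversion, EKI [15]).
$$u_{n+1}^j=u_n^j+\tau_nC(\boldsymbol u_n,\boldsymbol v_n)\bigl(\tau_nC(\boldsymbol v_n)+\Gamma\bigr)^{-1}\bigl(y-v_n^j+\sqrt{\Gamma/\tau_n}\,\xi_n^j\bigr).$$

**Example 4** (Ensemble Kalman sampling, EKS [9]).
$$u_{n+1}^j=\Gamma_0\bigl(\Gamma_0+\tau_nC(\boldsymbol u_n)\bigr)^{-1}\Bigl[u_n^j+\tau_nC(\boldsymbol u_n,\boldsymbol v_n)\Gamma^{-1}(y-v_n^j)+\sqrt{2\tau_nC(\boldsymbol u_n)}\,\xi_n^j\Bigr].$$

The model may be stochastic in the two filters. It is deterministic in EKI and EKS.

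### 1.2 Multilevel Monte Carlo

Suppose that an approximation $\mathcal G_\ell$ has error of order $2^{-\beta\ell/2}$ and costs $2^{\gamma\ell}$. MLMC [10] estimates an expectation from many coarse samples and a few correlated fine corrections. A single-ensemble algorithm applies this idea to the interaction term at each time step, so that all levels share one gain. A multiple-ensemble algorithm treats a whole simulation as one sample, and each ensemble computes its own gain. The second approach needs no communication between ensembles and can use an existing single-level code unchanged.

Our benchmarks are [2, Theorems 1 and 2], which apply to the examples above under the assumptions of Section 4.1. Fix the number of steps $N$.

- Single-level simulation has $L^p$ error $\lesssim\epsilon$ at cost $\epsilon^{-2-2\gamma/\beta}$.
- Single-ensemble MLMC has $L^p$ error $\lesssim\epsilon\log_2(1/\epsilon)^N$. Its cost is $\epsilon^{-2}$ if $\beta>\gamma$, at most $\epsilon^{-2-\delta}$ for every $\delta>0$ if $\beta=\gamma$, and $\epsilon^{-2\gamma/\beta}$ if $\beta<\gamma$.

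### 1.3 Related work and objectives

The single-ensemble EnKF is due to Hoel, Law and Tempone [12] and was extended in [7, 2]. For McKean–Vlasov SDEs, see [3].

The closest work on multiple ensembles is that of Hoel, Shaimerdenova and Tempone [13]. They couple each fine EnKF ensemble to two coarse ensembles of half its size, an antithetic device also found in [4, 11, 21]. For $\beta=2$ and $\gamma=1$, their cost is $\epsilon^{-2}$ up to logarithms. Their multi-index method [14] removes the logarithms under assumed decay rates for mixed differences. Pairs of equally large ensembles are used in [5].

The evidence on how the two families compare has been numerical, and it shows a constant factor in favor of a single ensemble [13, 2]. For particle filters, a variance lower bound for one particular coupling appears in [1]. We know of no lower bound covering all ways of combining ensembles.

We have three objectives:

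1. to prove such a lower bound;
2. to construct a strategy that attains it;
3. to identify a condition under which the two families have the same exponent.

The table gives the resulting powers of $1/\epsilon$ in the cost, up to arbitrarily small losses. Here $s\ge1$ is the smoothness of the exact model.

| Algorithm | Cost exponent | Source |
|---|---|---|
| single level | $2+2\gamma/\beta$ | [2] |
| single ensemble | $\max\{2,\,2\gamma/\beta\}$ | [2, 12] |
| best multiple-ensemble strategy | $\max\{2,\,2\gamma/\beta+2/s\}$ | Theorems 1, 2; Corollary 1 |
| multiple ensembles, nondegenerate noise | $\max\{2,\,2\gamma/\beta\}$ | Theorem 3 |

The lower bound uses fooling functions, a standard tool of information-based complexity [17]. The new point is that the mean-field particle can spend a fixed fraction of its probability in a region that small ensembles almost never visit.

The upper bound extrapolates in the ensemble size, as [6, 16] do to reduce bias. It also uses the subsample averages of the generalized jackknife [20]. We use these averages to make consecutive levels cancel *pathwise* to any order.

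### 1.4 Overview of the paper

Section 2 fixes notation. Section 3 defines multiple-ensemble strategies and our algorithm. Section 4 states the three theorems, which are proved in Sections 5–7. Section 8 carries the lower bound over to McKean–Vlasov SDEs, and Section 9 concludes.

## 2 Notation and prerequisites

We write $\|X\|_p=\mathbb E[|X|^p]^{1/p}$, and $a\lesssim b$ for an inequality up to a constant. For a random variable $X$ and a number $a>0$, the notation $X=\mathcal O(a)$ means that $\|X\|_p\le C_pa$ for **every** $p\ge2$. Constants never depend on $\epsilon$, the level, the ensemble size or the particle index.

**Property 1** (Products and averages). If $X=\mathcal O(a)$ and $Y=\mathcal O(b)$, then $XY=\mathcal O(ab)$ by Hölder's inequality. An average of $\mathcal O(a)$ variables is $\mathcal O(a)$.

**Property 2** (Marcinkiewicz–Zygmund inequality). Independent centered variables satisfy $\|\sum_iX_i\|_p^2\le C_p\sum_i\|X_i\|_p^2$ for $p\ge2$.

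**Property 3** (Gaussian small balls). If $Z\sim\mathcal N(0,t^2I_d)$, then $\mathbb P(|Z|\le r)\le(r/t)^d$. This follows by bounding the density on a cube of side $2r$.

**Property 4** (Interpolation inequality). On a closed ball $B$ and for $k\ge2$,
$$\sup_B|\nabla F|\le C_{k,B}\,\bigl(\sup_B|F|\bigr)^{1-1/k}\,\|F\|_{C^k(B)}^{1/k}.$$

## 3 Presentation of the framework

### 3.1 Single-level simulation algorithm

The *input* of a particle is $\omega=(u_0,(\zeta_n,\xi_n)_{n<N})$, whose components are independent. The initial state $u_0$ has all moments, $\xi_n$ is standard Gaussian, and $\zeta_n$ is the randomness of the forward model at step $n$.

Let $\phi(u,v)$ list all monomials of degree one and two in $(u,v)$. The mean-field dynamics are
$$\bar v_n=\mathcal G(\bar u_n,\zeta_n),\qquad\bar\theta_n=\mathbb E[\phi(\bar u_n,\bar v_n)],\qquad\bar u_{n+1}=\Psi_n(\bar u_n,\bar v_n,\bar\theta_n,\xi_n),\tag{1}$$
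for $0\le n<N$. The quantity of interest is $\bar Q=\mathbb E[\phi^\dagger(\bar u_N)]$ for a polynomial $\phi^\dagger$. We treat it as a last statistic, $\bar\theta_N:=\bar Q$, and write $\bar\theta=(\bar\theta_0,\dots,\bar\theta_N)$. Replacing $\mathcal G$ by $\mathcal G_\ell$ defines $\bar\theta^\ell$ and $\bar Q^\ell$. We set $\mathcal G_\infty=\mathcal G$.

A *run* of type $(\ell,J)$ takes inputs $\omega^1,\dots,\omega^J$ and computes
$$v_n^j=\mathcal G_\ell(u_n^j,\zeta_n^j),\qquad\hat\theta_n=\frac1J\sum_{j=1}^J\phi(u_n^j,v_n^j),\qquad u_{n+1}^j=\Psi_n(u_n^j,v_n^j,\hat\theta_n,\xi_n^j).\tag{2}$$
Its output is $\hat Q=\hat\theta_N=J^{-1}\sum_j\phi^\dagger(u_N^j)$, and its cost is $NJ2^{\gamma\ell}$. We add superscripts $\ell,J$ when needed. Examples 1–4 have this form.

### 3.2 Multiple-ensemble strategies

**Definition 1.** A *multiple-ensemble strategy* is a measurable randomized algorithm that accesses the hierarchy only through runs, in an almost surely finite number of rounds.

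1. In each round it chooses finitely many types $(\ell_i,J_i)$ with $\ell_i<\infty$, using everything it has seen so far.
2. It draws the inputs of these runs from any joint law, subject to one condition. Given the earlier rounds and the chosen types, the inputs *within each run* must be i.i.d. copies of $\omega$.
3. It observes all inputs, particles and model values of these runs.

The final estimate may be any function of these observations. Only the runs are charged. The strategy is *$\epsilon$-accurate* if its estimate is within $\epsilon$ of $\bar Q$ with probability at least $3/4$.

The definition includes multilevel, multi-index, antithetic, extrapolated and randomized unbiased estimators. It allows adaptive sample allocation and arbitrary postprocessing, such as fitting a surrogate to all observed model values.

It excludes feeding outside statistics into a run, and changing the law of a run's inputs. Some restriction of this kind is needed, since freely chosen initial particles would give unrestricted access to the models.

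### 3.3 Jackknife simulation algorithm

Given $s\ge1$, put
$$q=\max\{1,\lceil s\rceil-1\},\qquad\ell(k)=\lceil sk/\beta\rceil,\qquad a_i=\prod_{\substack{1\le j\le q\\j\ne i}}\frac i{i-j}\quad(1\le i\le q).$$
The $a_i$ are the Lagrange weights that extrapolate from the nodes $1/i$ to zero. Hence
$$\sum_{i=1}^qa_i\,\pi(1/i)=\sum_{i=1}^qa_i\,\pi\bigl(1/(2i)\bigr)=\pi(0)\tag{3}$$
for every polynomial $\pi$ of degree less than $q$.

At stage $k\ge1$, draw $2q$ independent blocks of $2^{k-1}$ i.i.d. inputs each. For a nonempty set $S$ of blocks, let $\hat Q^\ell(S)$ be the output of the level-$\ell$ run on their union. Define
$$\mathcal A_i^\ell=\binom{2q}i^{-1}\sum_{|S|=i}\hat Q^\ell(S),\qquad Y_k=\sum_{i=1}^qa_i\Bigl(\mathcal A_{2i}^{\ell(k)}-\mathcal A_i^{\ell(k-1)}\Bigr).\tag{4}$$
At stage zero, let $Y_0=\sum_ia_i\hat Q^{0,i}$, computed from independent runs of sizes $1,\dots,q$. The estimator is
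$$\hat Q^{\rm JK}=\sum_{k=0}^K\frac1{M_k}\sum_{m=1}^{M_k}Y_k^{(m)},\tag{5}$$
where all copies $Y_k^{(m)}$ are independent.

This strategy uses one round and forms a fixed linear combination of outputs. For $s\le2$, formula (4) is the antithetic difference of [13].

## 4 Theoretical properties and convergence

### 4.1 Assumptions

Write $h_\ell=2^{-\beta\ell/2}$ and $h_\infty=0$. In the first two assumptions, the points $u,u',e$ are deterministic and the norms are taken over $\zeta$.

**Assumption 1** (Hierarchy). There are constants $c$ and $c_p$, $p\ge2$, such that for $0\le\ell\le\infty$:

- (i) $\|\mathcal G_\ell(0)\|_p\le c_p$ and $\|\mathcal G_\ell(u)-\mathcal G_\ell(u')\|_p\le c_p(1+|u|+|u'|)^c|u-u'|$;
- (ii) $\|\mathcal G_\ell(u)-\mathcal G(u)\|_p\le c_p(1+|u|)^ch_\ell$.

**Assumption 2** (Smoothness $s$). For integers $1\le k<s$ there are measurable random $k$-linear maps $\mathcal G^{(k)}(u)$ such that $\|\mathcal G^{(k)}(u)\|_p\le c_p(1+|u|)^c$ and
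$$\Bigl\|\mathcal G(u+e)-\mathcal G(u)-\sum_{1\le k<s}\mathcal G^{(k)}(u)[e,\dots,e]\Bigr\|_p\le c_p(1+|u|+|e|)^c|e|^s.$$

Assumption 2 concerns only the exact model. The approximations need not be differentiable. For $s=1$ it follows from Assumption 1.

Let $\mathcal D$ be the set of expectations of $\phi$ under probability laws with finite second moments. The statistics passed to $\Psi_n$ in (1) and (2) lie in $\mathcal D$.

**Assumption 3** (Method). Each $\Psi_n$ grows at most polynomially in $(u,v,\theta,\xi)$ for $\theta\in\mathcal D$. For some $r_0>0$ it is smooth on $\{|\theta-\bar\theta_n|\le2r_0\}$, and there it and each of its derivatives grow at most polynomially in $(u,v,\xi)$.

Appendix A verifies Assumption 3 for Examples 1–3, and for Example 4 when $u_0$ has a positive definite covariance.

### 4.2 Convergence rates

Set
$$\kappa=\frac{2\gamma}\beta+\frac2s.$$
Our main result is that no multiple-ensemble strategy has a smaller exponent, even over two time steps.

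**Theorem 1.** Let $s\ge1$ and $\beta,\gamma>0$, and consider the EnKF, the DEnKF or EKI. There is a problem on $\mathbb R^3$ with $N=2$, whose quantity of interest is the mean of one coordinate, and a family of deterministic hierarchies indexed by $\sigma\in\{0,1\}^{\mathbb N}$. These satisfy Assumptions 1–3 with constants independent of $\sigma$, and the following hold for some $c_0>0$.

- (i) Let $\epsilon\le c_0$. A multiple-ensemble strategy that is $\epsilon$-accurate for every $\sigma$ has, for every $\sigma$,
$$\mathbb E[\mathrm{Cost}]\ge c_0\,\epsilon^{-\kappa}.\tag{6}$$
- (ii) Choose any multiple-ensemble strategy for each $\epsilon$. For almost every $\sigma$ under fair coin tossing, there are arbitrarily small $\epsilon$ at which the strategy either fails to be $\epsilon$-accurate or satisfies (6).
- (iii) For the two filters and any $\delta>0$, statements (i) and (ii) also hold with a standard Gaussian initial law, with $\kappa-\delta$ in place of $\kappa$. The state dimension then depends on $\delta$.

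*Proof.* See Section 5. ∎

Part (ii) shows that the hard hierarchy need not change with $\epsilon$. The next result shows that the bound is attained.

**Theorem 2.** Let Assumptions 1–3 hold and let $0<\epsilon\le1/2$. Put $\lambda=1+s\gamma/\beta$ and
$$K=\Bigl\lceil\frac2s\log_2\frac1\epsilon\Bigr\rceil,\qquad M_k=\Bigl\lceil\epsilon^{-2}\,2^{-(s+\lambda)k/2}\sum_{j=0}^K2^{(\lambda-s)j/2}\Bigr\rceil.\tag{7}$$
Then $\|\hat Q^{\rm JK}-\bar Q\|_p\lesssim\epsilon$ for every $p\ge2$, and
$$\mathrm{Cost}\lesssim\begin{cases}\epsilon^{-2}&\text{if }\kappa<2,\\\epsilon^{-2}\log(1/\epsilon)^2&\text{if }\kappa=2,\\\epsilon^{-\kappa}&\text{if }\kappa>2.\end{cases}$$
The constants depend on the hierarchy only through the constants in the assumptions.

*Proof.* See Section 6. ∎

**Corollary 1.** For the EnKF and the DEnKF, the best worst-case cost exponent of multiple-ensemble strategies under Assumptions 1–3 is $\max\{2,\kappa\}$. The same holds for EKI when $\kappa\ge2$. When $\kappa>2$, the upper and lower bounds agree up to a constant factor, and their exponent exceeds that of single-ensemble MLMC by $\min\{2/s,\,\kappa-2\}$.

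*Proof.* Only the lower bound $\epsilon^{-2}$ for the filters remains. Take $H=0$, $N=1$ and $\mathcal G_\ell(u,\zeta)=f(\zeta)$, with $\zeta$ uniform on $[0,1]$ and $|f|\le1$. The task is then to integrate an unknown bounded function. Randomized algorithms need $\gtrsim\epsilon^{-2}$ evaluations for this [17, Section 2.2]. ∎

**Remark 1** (The two ends of the scale). For $s=1$, the regularity assumed in [2], we have $\kappa=2+2\gamma/\beta$. One large single-level run is then optimal among all multiple-ensemble strategies. At the other end, Theorem 2 approaches the single-ensemble exponent as $s\to\infty$. For $\beta=2$, $\gamma=1$ and any $s>2$, it gives cost $\epsilon^{-2}$ with no hypothesis on mixed differences.

The problems in Theorem 1 have a singular mean-field law after one step. Noise that acts in every direction removes the obstruction, even for models that are merely Lipschitz.

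**Theorem 3.** Let Assumption 1 hold, and consider either

- (a) EKS, where $u_0$ has a positive definite covariance; or
- (b) the EnKF or DEnKF with $\mathcal G_\ell(u,\zeta)=\mathcal G_\ell^\circ(u)+\zeta$, where $\mathcal G_\ell^\circ$ is deterministic and $\zeta\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite.

For every $\delta>0$, there is a multiple-ensemble strategy with error $\mathcal O(\epsilon)$ and cost $\lesssim\epsilon^{-\max\{2,\,2\gamma/\beta\}-\delta}$.

*Proof.* See Section 7. ∎

## 5 Proof of Theorem 1

### 5.1 The problem and the hierarchies

Write $u=(x,z)\in\mathbb R\times\mathbb R^d$ with $d\ge2$. Parts (i) and (ii) use $d=2$.

With probability $1/2$, let $u_0=(0,0)$. Otherwise let $x_0=1$ and $z_0\sim\mathcal N(0,I_d)$. Take $\Gamma=1$, $N=2$ and $\phi^\dagger(u)=x$. Given a bounded function $b$ that vanishes for $x<2$, we use the following models.

- **Filters:** $\mathcal G(u)=(x+b(u),z)$, with $Hu=x$, $y_1=15$ and $y_2=3.4$.
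- **EKI:** $\mathcal G(u)=x+b(u)$, with $\tau_n=1$ and $y=15$.

The first step does not depend on $b$, either in a run or in the mean field.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[2,3.4]$ and equals one on $[2.8,3.2]$. Choose a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $\{|z|\le1\}$ and equals one on $\{|z|\le1/2\}$. For a small constant $\eta\in(0,1]$, define
$$f_k(x,z)=\chi(x)\psi(2^kz),\qquad b_\ell^\sigma=\eta\sum_{1\le k\le\beta\ell/(2s)}\sigma_k2^{-sk}f_k\qquad(0\le\ell\le\infty).\tag{8}$$
The model $\mathcal G_\ell^\sigma$ uses $b=b_\ell^\sigma$.

**Lemma 1.** These hierarchies satisfy Assumptions 1 and 2 uniformly in $\sigma$.

*Proof.* Summing a geometric series gives $|b_\ell^\sigma|\le\eta$ and $|b_\ell^\sigma-b_\infty^\sigma|\le2h_\ell$.

Let $m=\lceil s\rceil-1$. The series $\rho(z)=\sum_k\sigma_k2^{-sk}\psi(2^kz)$ converges in $C^m$, because $m<s$. The derivatives of its $k$th term are supported in $\{2^{-k-1}\le|z|\le2^{-k}\}$. Hence $|D^{m+1}\rho(z)|\lesssim|z|^{s-m-1}$ for $z\ne0$. Since $0<s-m\le1$, integration along a segment gives
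$$|D^m\rho(z)-D^m\rho(z')|\lesssim|z-z'|^{s-m}.$$
The same bounds hold for truncated sums and after multiplication by $\chi$. They give the Lipschitz bound and the Taylor estimate. ∎

Assumption 3 holds uniformly by Lemma 9. We next show that every bit $\sigma_k$ affects the answer. Let $\sigma^{(k)}$ denote $\sigma$ with its $k$th entry flipped.

**Lemma 2.** If $\eta$ is small enough, then $|\bar Q^\sigma-\bar Q^{\sigma^{(k)}}|\ge\eta2^{-sk}/48$ for all $\sigma$ and $k$.

*Proof.* The variable $x_0$ has variance $1/4$ and is uncorrelated with $z_0$. The first mean-field gain is therefore $(1/5,0)$. Thus $\bar z_1=z_0$, and $X:=\bar x_1$ is given by
$$X=3+0.8x_0+0.2\xi_0\quad\text{(EnKF, EKI)},\qquad X=2.95+0.9x_0\quad\text{(DEnKF)}.$$
In all cases $\mathbb EX=3.4$ and $\operatorname{Var}X\le1/4$.

Put $F_k=f_k(\bar u_1)\in[0,1]$. If $x_0=0$ and $|\xi_0|\le1$, then $F_k=1$. Hence $\mathbb EF_k\ge1/4$ for every $k$.

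With $V=X+b(\bar u_1)$, the quantity of interest is
$$\Xi(b)=3.4+\frac{\mathbb EV-3.4}{1+\operatorname{Var}V}\quad\text{(filters)},\qquad\Xi(b)=3.4+\frac{\operatorname{Cov}(X,V)\,(15-\mathbb EV)}{1+\operatorname{Var}V}\quad\text{(EKI)}.$$
For the filters, $\Xi'(0)f_k=\mathbb EF_k/(1+\operatorname{Var}X)\ge1/5$. For EKI we have $\operatorname{Var}X=1/5$, and so
$$\Xi'(0)f_k=\tfrac{58}9\,\mathbb E[(X-3.4)F_k]-\tfrac16\,\mathbb EF_k\le-\tfrac1{24},$$
because $F_k=0$ when $X>3.4$.

The functional $\Xi$ is a rational function of the expectations of $b(\bar u_1)$, $Xb(\bar u_1)$ and $b(\bar u_1)^2$, with denominator at least one. Therefore $|\Xi'(b)f_k-\Xi'(0)f_k|\le C\sup|b|$ whenever $\sup|b|\le1$, with $C$ independent of $k$. Take $\eta\le1/(48C)$ and integrate the derivative along the segment between the two models. ∎

### 5.2 Small ensembles miss the mean-field particle

The bit $\sigma_k$ changes the model only inside the tube $T_{2^{-k}}$, where
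$$T_r=\{(x,z):x\ge2,\ |z|\le r\}.$$
The mean-field particle enters this tube with probability at least $1/4$, however small $r$ is. A finite ensemble behaves differently.

**Lemma 3.** In a run of size $J$, the probability that at least one model evaluation takes place in $T_r$ is at most $2(Jr^2)^{d/2}$.

*Proof.* The model is evaluated at the points $u_0^j$, which lie outside $T_r$, and at the points $u_1^j$. Condition on all $x_0^j$ and $\xi_0^j$. This determines all $x_1^j$.

Let $J_1$ be the number of particles with $x_0^j=1$. If $J_1\in\{0,J\}$, the gain vanishes and no particle moves. Otherwise let $z_*\sim\mathcal N(0,I_d/J_1)$ be the average of $z_0^j$ over these $J_1$ particles. A direct computation gives $C(\boldsymbol z_0,\boldsymbol x_0)=C(\boldsymbol x_0)z_*$. The gain is thus parallel to $(1,z_*)$, and
$$z_1^j=z_0^j+(x_1^j-x_0^j)\,z_*.$$

A particle that starts at the origin has $z_1^j=x_1^jz_*$. It can lie in $T_r$ only if $|z_*|\le r$. This is one event for all such particles, and its probability is at most $(Jr^2)^{d/2}$ by Property 3.

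For any other particle with $x_1^j\ge2$, the vector $z_1^j$ is a linear combination of independent standard Gaussians. The coefficient of $z_0^j$ is at least one, so this particle lies in $T_r$ with probability at most $r^d$. Finally, $Jr^d\le(Jr^2)^{d/2}$ because $d\ge2$. ∎

### 5.3 The cost bound

Take $d=2$ and set $\epsilon_k=\eta2^{-sk}/100$.

**Lemma 4.** If a strategy is $\epsilon_k$-accurate for both $\sigma$ and $\sigma^{(k)}$, then its expected cost for $\sigma$ is at least $\frac122^{sk\kappa}$.

*Proof.* Call a run *revealing* if its level is at least $2sk/\beta$ and it evaluates the model in $T_{2^{-k}}$.

Execute the strategy on both hierarchies with the same internal randomness. By (8), the two executions coincide unless the one for $\sigma$ contains a revealing run. With probability at least $1/2$, both estimates are within $\epsilon_k$ of their targets, and by Lemma 2 they then differ. A revealing run therefore occurs with probability at least $1/2$.

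Condition on the earlier rounds and on the types chosen in the current round. By Definition 1 and Lemma 3, a run of type $(\ell,J)$ is revealing with conditional probability at most
$$2J4^{-k}\,\mathbf 1_{\{\ell\ge2sk/\beta\}}\le2^{-sk\kappa}\cdot2J2^{\gamma\ell}.$$
The last factor is the cost of the run. Summing over runs and rounds and taking expectations gives $1/2\le2^{-sk\kappa}\,\mathbb E[\mathrm{Cost}]$. No independence between runs is used. ∎

Part (i) follows by applying Lemma 4 to the largest $k$ with $\epsilon_k\ge\epsilon$.

For part (ii), let $B_k$ be the set of $\sigma$ for which the strategy chosen for $\epsilon_k$ is accurate and has expected cost below $\frac122^{sk\kappa}$. Fix $k_0$ and put $B=\bigcap_{k\ge k_0}B_k$. By Lemma 4, $B$ is disjoint from its image under the $k$th flip for every $k\ge k_0$.

Approximate $B$ to within measure $t$ by a set that depends on finitely many coordinates, and flip a later coordinate. The flip preserves both the measure and the approximating set, so $B$ has measure at most $2t$. Thus $B$ is null for every $k_0$, which proves (ii).

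### 5.4 A Gaussian initial law

For part (iii), write $u=(x,z,x')\in\mathbb R\times\mathbb R^d\times\mathbb R$ and let $u_0\sim\mathcal N(0,I)$. Let $g$ be smooth and nondecreasing, with $g=0$ on $(-\infty,0]$ and $g=1$ on $[1,\infty)$. Take $Hu=x$, $\Gamma=1$, $\phi^\dagger(u)=x'$ and
$$\mathcal G_\ell^\sigma(x,z,x')=\bigl(g(x),\ g(x)z,\ b_\ell^\sigma(x,z)\bigr).$$
The assumptions hold as before. The evolution of $(x,z)$ does not depend on $\sigma$ or $\ell$.

The first mean-field gain has $x$-component $K_x\in(0,1/5]$ and $z$-component zero. Choose $y_1$ so that a particle with $x_0\le0$ moves to $\bar x_1=3+K_x\xi_0$ in the EnKF, or to $\bar x_1=3$ in the DEnKF. Such a particle has $\bar z_1=0$, so $\mathbb Ef_k(\bar x_1,\bar z_1)\ge1/4$.

Choose $y_2=\mathbb Eg(\bar x_1)$. The mean innovation in the second step then vanishes, and $\bar Q^\sigma=\mathbb Eb_\infty^\sigma(\bar x_1,\bar z_1)$. This gives the conclusion of Lemma 2.

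In a run, $u_1^j$ is a linear combination of the forecasts $v_0^i$. Its coefficients depend only on the variables $x_0^i$ and $\xi_0^i$. Conditionally on these variables, there are therefore numbers $c_{ij}$ with
$$x_1^j=\sum_ic_{ij},\qquad z_1^j=\sum_ic_{ij}z_0^i.$$
If $x_1^j\ge2$, then $\sum_ic_{ij}^2\ge1/J$ by the Cauchy–Schwarz inequality. Each of the $2J$ evaluations thus has its $(x,z)$-part in $T_r$ with probability at most $(Jr^2)^{d/2}$. The probability that any of them does is at most
$$\min\bigl\{1,\ 2J^{1+d/2}r^d\bigr\}\le2Jr^{2d/(d+2)}.$$
The argument of Section 5.3 now gives the exponent $2\gamma/\beta+\frac2s\cdot\frac d{d+2}$. Taking $d$ large proves (iii). ∎

**Remark 2** (Screening ensembles in advance). One might draw $\epsilon^{-A}$ candidate ensembles, each with the correct law, inspect them for free, and run only promising ones. This goes beyond Definition 1, but it gains little in the problem of Section 5.1 when $d$ is large.

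Put $J_*=4^k(\epsilon^A/8)^{2/d}$. By Lemma 3, with probability at least $3/4$ no candidate of size at most $J_*$ enters $T_{2^{-k}}$. An accurate method must therefore perform a revealing run of size above $J_*$ with probability at least $1/4$. Its expected cost is $\gtrsim\epsilon^{-\kappa+2A/d}$.

## 6 Proof of Theorem 2

We begin with stability estimates of the kind used in [2, 12]. They do not need Assumption 2.

**Lemma 5.** Under Assumptions 1 and 3, all particles, model values and statistics in (1) and (2) are $\mathcal O(1)$, at every level. Moreover, there is an $\ell_0$ such that, for every $A>0$,
$$|\bar\theta^\ell-\bar\theta|\lesssim h_\ell\qquad(0\le\ell\le\infty),\tag{9}$$
$$\hat\theta^{\ell,J}-\bar\theta^\ell=\mathcal O(J^{-1/2})\qquad(\ell_0\le\ell\le\infty),\tag{10}$$
$$\hat\theta^{\ell,J}-\hat\theta^{\infty,J}=\mathcal O(h_\ell+J^{-A})\qquad(0\le\ell\le\infty).\tag{11}$$
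The two runs in (11) share their inputs.

*Proof.* The variable $\zeta_n^j$ is independent of all positions at time $n$, so Assumption 1 applies conditionally on those positions. The moment bounds then follow by induction from polynomial growth and Property 1.

For $w=(u,v,\theta)$ and $w'=(u',v',\theta')$ with $\theta,\theta'\in\mathcal D$, Assumption 3 gives
$$|\Psi_n(w,\xi)-\Psi_n(w',\xi)|\le C(1+|w|+|w'|+|\xi|)^C\bigl(|w-w'|+\mathbf 1_{\{|\theta'-\bar\theta_n|>r_0\}}\bigr).\tag{12}$$
Indeed, if both statistics are within $2r_0$ of $\bar\theta_n$, this is the mean value theorem. Otherwise the last factor is at least $\min\{r_0,1\}$, and the growth bound suffices.

Now compare two systems with the same inputs, and suppose that their particles differ by $\mathcal O(a)$ at time $n$. Their model values and their values of $\phi$ then differ by $\mathcal O(a)$, plus $\mathcal O(h_\ell)$ if one system uses $\mathcal G_\ell$ and the other uses $\mathcal G$. The same holds for their statistics. If one system is a run and the other consists of i.i.d. mean-field particles, Property 2 adds a term $\mathcal O(J^{-1/2})$. Inequality (12) carries the bound to time $n+1$. At time $N$ we use $\phi^\dagger$ in place of $\phi$.

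We apply this induction three times.

- For (9), the primed system is the exact mean field, and the indicator vanishes.
- For (10), the primed system is the level-$\ell$ mean field. By (9), the indicator vanishes for all $\ell\ge\ell_0$ if $\ell_0$ is large enough.
- For (11), the primed system is the exact run. The indicator is at most $(|\hat\theta_n^{\infty,J}-\bar\theta_n|/r_0)^{2A}$, which is $\mathcal O(J^{-A})$ by (10). ∎

The next two lemmas concern runs with the exact model, which occur only in the analysis. Write $e=\hat\theta-\bar\theta$. Let $\phi_n^j$ denote $\phi(u_n^j,v_n^j)$ for $n<N$, and $\phi^\dagger(u_N^j)$ for $n=N$.

**Lemma 6.** There are functions $c_{n,\alpha}(\omega)$, independent of $J$ and with all moments finite, such that in an exact run of size $J$,
$$\phi_n^j=\sum_{|\alpha|\le q}c_{n,\alpha}(\omega^j)\,e^\alpha+\mathcal O(J^{-s/2}).\tag{13}$$
The monomials $e^\alpha$ involve only $e_0,\dots,e_{n-1}$.

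*Proof.* Call a quantity attached to particle $j$ *expandable* if it has a representation of the form (13) whose constant term is its mean-field counterpart at $\omega^j$.

By (10), $e=\mathcal O(J^{-1/2})$. Since $s\ge1$, an expandable quantity differs from its counterpart by $\mathcal O(J^{-1/2})$. Since $q+1\ge s$, monomials of degree above $q$ can be absorbed into the remainder. Sums and products of expandable quantities are therefore expandable. So are their multiples by functions of $\omega^j$ with all moments.

The initial position is expandable. Suppose that $u_n^j$ is expandable in $e_0,\dots,e_{n-1}$. Apply Assumption 2 at $\bar u_n(\omega^j)$, conditionally on the inputs before time $n$. It writes $v_n^j$ as a polynomial in $u_n^j-\bar u_n(\omega^j)$, with coefficients depending only on $\omega^j$, plus $\mathcal O(J^{-s/2})$. Thus $v_n^j$ and $\phi_n^j$ are expandable in the same variables.

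Next expand $\Psi_n(\cdot,\xi_n^j)$ to degree $q$ about $(\bar u_n(\omega^j),\bar v_n(\omega^j),\bar\theta_n)$. The increment $\Delta$ is $\mathcal O(J^{-1/2})$, and the remainder is at most $|\Delta|^{q+1}$ times an $\mathcal O(1)$ factor. For $|e_n|\le2r_0$ this is Taylor's theorem. For $|e_n|>2r_0$ it follows from polynomial growth, because then $|\Delta|>2r_0$.

Hence $u_{n+1}^j$ is expandable in $e_0,\dots,e_n$, which completes the induction. ∎

Now take $2q$ independent blocks of $J$ inputs each. For a nonempty set $S$ of blocks, define $t(S)\in\mathbb R^{2q}$ by $t_i(S)=\mathbf 1_{\{i\in S\}}/|S|$. The key observation is that one polynomial describes the runs on all these sets simultaneously.

**Lemma 7.** There is a random polynomial $P$ of degree at most $q$, which does not depend on $S$, such that
$$\hat Q^\infty(S)=P(t(S))+\mathcal O(J^{-s/2})\qquad\text{for every nonempty }S.$$

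*Proof.* Call a random polynomial in $t$ *graded* if each coefficient of degree $k$ is $\mathcal O(J^{-k/2})$. Sums and products of graded polynomials are graded. Deleting the terms of degree above $q$ changes their values at $t(S)$ by $\mathcal O(J^{-s/2})$.

Let $c(\omega)$ have all moments, and let $\mu_ic$ be its average over block $i$. Because $\sum_it_i(S)=1$, its average over the run on $S$ is
$$\mathbb Ec+\sum_{i=1}^{2q}t_i(S)\,(\mu_ic-\mathbb Ec).\tag{14}$$
By Property 2, this is a graded polynomial evaluated at $t(S)$.

We claim that $e_n(S)=P_n(t(S))+\mathcal O(J^{-s/2})$ for a graded polynomial $P_n$ of degree at most $q$ that does not depend on $S$. Suppose that this holds for all indices below $n$, which is vacuous for $n=0$. Average (13) over the run on $S$, whose size is at least $J$. Substitute (14) for the averaged coefficients, and $P_0,\dots,P_{n-1}$ for $e_0,\dots,e_{n-1}$. By Property 1, the result is a graded polynomial plus $\mathcal O(J^{-s/2})$. Subtracting $\bar\theta_n$ and truncating gives $P_n$.

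Finally, take $P=\bar Q+P_N$. ∎

**Lemma 8.** $Y_k=\mathcal O(2^{-sk/2})$ for all $k\ge0$.

*Proof.* The case $k=0$ follows from the moment bounds in Lemma 5. Let $k\ge1$ and $J=2^{k-1}$.

Both $h_{\ell(k)}$ and $h_{\ell(k-1)}$ are at most $J^{-s/2}$. By (11) and Lemma 7, we may replace every output in (4) by $P(t(S))$, at a total error of $\mathcal O(J^{-s/2})$. It remains to show that (4) vanishes on polynomials in $t$ of degree at most $q$.

Constants cancel. Consider a monomial $t^\alpha$ of degree $m\in\{1,\dots,q\}$ that involves $r\le m$ distinct blocks. Its average over the sets of size $i$ is
$$\binom{2q}i^{-1}\sum_{|S|=i}t(S)^\alpha=\frac1{i^m}\cdot\frac{i(i-1)\cdots(i-r+1)}{2q(2q-1)\cdots(2q-r+1)}.$$
The numerator is a polynomial in $i$ of degree at most $m$ with no constant term. The average is therefore $\pi(1/i)$ for a polynomial $\pi$ of degree at most $m-1<q$. By (3), its contribution to (4) is $\pi(0)-\pi(0)=0$. ∎

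To finish the proof, put $R_k=\sum_ia_i\,\mathbb E\hat Q^{\ell(k),\,i2^k}$. Then $\mathbb EY_0=R_0$ and $\mathbb EY_k=R_k-R_{k-1}$. Since $\sum_ia_i=1$, estimates (9) and (10) give $R_k\to\bar Q$. Lemma 8 therefore also controls the bias:
$$|\mathbb E\hat Q^{\rm JK}-\bar Q|\le\sum_{k>K}|\mathbb EY_k|\lesssim2^{-sK/2}\le\epsilon.$$
By Property 2 and (7),
$$\|\hat Q^{\rm JK}-\mathbb E\hat Q^{\rm JK}\|_p^2\lesssim\sum_{k=0}^K\frac{2^{-sk}}{M_k}\le\epsilon^2.$$

One copy of $Y_k$ uses at most $2\cdot4^q$ runs, each of size at most $q2^k$ and level at most $\ell(k)$. It costs $\lesssim2^{\lambda k}$. The total cost is thus
$$\lesssim\epsilon^{-2}\Bigl(\sum_{k=0}^K2^{(\lambda-s)k/2}\Bigr)^2+2^{\lambda K}.$$
Since $\kappa=2\lambda/s$, this gives the three cases of Theorem 2. ∎

**Remark 3** (Unbiased estimation). Suppose $\kappa<2$. Following Rhee and Glynn [18], draw $k$ with probability $p_k\propto2^{-(s+\lambda)k/2}$ and return $Y_k/p_k$. This estimator has mean exactly $\bar Q$. Its variance and expected cost are both $\lesssim\sum_k2^{(\lambda-s)k/2}<\infty$.

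## 7 Proof of Theorem 3

We use one pair of equally large runs per level, as in [5]. The noise makes expectations depend smoothly on the statistics, even though individual particles do not.

**Smoothness of expectations.** Let $B$ be a small closed ball around $\bar\theta$. For $\theta\in B$, drive one particle with the model $\mathcal G_\ell$ and the prescribed statistics $\theta$. Let $f^\ell(\theta,\omega)$ list its values $\phi(u_n,v_n)$ for $n<N$, followed by $\phi^\dagger(u_N)$. Put $F^\ell(\theta)=\mathbb Ef^\ell(\theta,\omega)$. Component $n$ depends only on $\theta_0,\dots,\theta_{n-1}$.

In both cases of the theorem, the difference bounds in Assumption 1 hold pointwise in $\zeta$. Induction over $n$ then gives a function $R(\omega)$ with all moments such that, on $B$,
$$|f^\ell(\theta)-f^\ell(\theta')|\le R\,|\theta-\theta'|,\qquad|f^\ell(\theta)-f^{\ell-1}(\theta)|\le R\,h_\ell.\tag{15}$$

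Write $\mathcal G_\ell^\circ=\mathcal G_\ell$ in case (a). Given $u_n$, the next position is Gaussian, with a mean that is affine in $(u_n,\mathcal G_\ell^\circ(u_n))$. The coefficients of this mean and the covariance are smooth in $\theta_n$. The covariance is positive definite if $B$ is small, by Lemma 10.

Hence $F^\ell(\theta)$ is the integral of a polynomially bounded, $\theta$-independent function of the path against the law of $u_0$ and a product of Gaussian densities. Each derivative in $\theta$ multiplies these densities by a factor that is polynomially bounded in the path, uniformly in $\ell$. So the $F^\ell$ are uniformly bounded in every $C^k(B)$.

Fix $\delta\in(0,1)$. Property 4 and (15) now give
$$\sup_B|\nabla(F^\ell-F^{\ell-1})|\lesssim h_\ell^{1-\delta}.\tag{16}$$

**The estimator.** Increase $\ell_0$ so that $\bar\theta^\ell$ is within half the radius of $B$ from $\bar\theta$ for all $\ell\ge\ell_0$. Put
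$$L=\lceil2\log_2(1/\epsilon)/\beta\rceil,\qquad J_\ell=\lceil\epsilon^{-2-4\delta}h_\ell^2\rceil.$$
We may assume that $L>\ell_0$. The estimator is
$$\hat Q^{\ell_0,J_{\ell_0}}+\sum_{\ell=\ell_0+1}^L\bigl(\hat Q^{\ell,J_\ell}-\hat Q^{\ell-1,J_\ell}\bigr),\tag{17}$$
where the two runs in each difference share their inputs. Its cost is $\lesssim\epsilon^{-\max\{2,\,2\gamma/\beta\}-5\delta}$.

**The error of one pair.** Fix $\ell$ and write $h=h_\ell$ and $J=J_\ell$. Then $h\gtrsim\epsilon$ and $J\gtrsim\epsilon^{-4\delta}$, and $hJ^{-1/2}$ is of order $\epsilon^{1+2\delta}$.

Let $\hat\theta$ and $\hat\theta'$ be the statistics of the fine and coarse runs. Set $D=\hat\theta-\hat\theta'$ and $\bar D=\bar\theta^\ell-\bar\theta^{\ell-1}$. By Lemma 5, both are $\mathcal O(h)$. By (10), the event $\mathcal E=\{\hat\theta,\hat\theta'\in B\}$ satisfies $\mathbf 1_{\mathcal E^c}=\mathcal O(\epsilon^A)$ for every $A$.

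Let $\nu$ denote the average over the $J$ inputs minus the expectation, and define
$$Z=\sup_{\theta,\theta'\in B}\left|\nu\left(\frac{f^\ell(\theta)-f^{\ell-1}(\theta')}{h+|\theta-\theta'|}\right)\right|.$$
By (15), the quotient is bounded by $R$ and has Lipschitz constant $\lesssim R/h$ in $(\theta,\theta')$. Restricting the supremum to a net of mesh $hJ^{-1/2}$ therefore changes it by $\mathcal O(J^{-1/2})$. The net has $\lesssim\epsilon^{-C}$ points, so Property 2 gives $\|Z\|_p\lesssim\epsilon^{-C/p}J^{-1/2}$. Taking $p$ large yields $Z=\mathcal O(\epsilon^{-\delta}J^{-1/2})$.

On $\mathcal E$ we have $\hat\theta=F^\ell(\hat\theta)+(\nu f^\ell)(\hat\theta)$, and likewise for the coarse run. Also $\bar\theta^\ell=F^\ell(\bar\theta^\ell)$. Subtracting these identities gives
$$\begin{aligned}D-\bar D={}&\bigl[F^\ell(\hat\theta)-F^\ell(\hat\theta')\bigr]-\bigl[F^\ell(\bar\theta^\ell)-F^\ell(\bar\theta^{\ell-1})\bigr]\\&+(F^\ell-F^{\ell-1})(\hat\theta')-(F^\ell-F^{\ell-1})(\bar\theta^{\ell-1})\\&+(\nu f^\ell)(\hat\theta)-(\nu f^{\ell-1})(\hat\theta').\end{aligned}$$
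Write each bracket in the first line as an integral of $\nabla F^\ell$ along a segment. The $C^2$ bound shows that component $n$ of this line is
$$\lesssim\sum_{m<n}|D_m-\bar D_m|+h\bigl(|\hat\theta-\bar\theta^\ell|+|\hat\theta'-\bar\theta^{\ell-1}|\bigr).$$
The second line is $\mathcal O(h^{1-\delta}J^{-1/2})$ on $\mathcal E$, by (10) and (16). The third line is at most $Z(h+|D|)$.

Induction over $n$, together with the bound on $\mathbf 1_{\mathcal E^c}$, gives
$$D-\bar D=\mathcal O(\epsilon^{-\delta}hJ^{-1/2})=\mathcal O(\epsilon^{1+\delta}).$$

By (10), the first term of (17) is within $\mathcal O(\epsilon)$ of $\bar Q^{\ell_0}$. Summing over levels, the estimator is within $\mathcal O(\epsilon+L\epsilon^{1+\delta})=\mathcal O(\epsilon)$ of $\bar Q^L$. By (9), $|\bar Q^L-\bar Q|\lesssim\epsilon$. Renaming $5\delta$ as $\delta$ completes the proof. ∎

## 8 Extension to McKean–Vlasov SDEs

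Theorem 3 relies on $\Psi_n$ being smooth in the statistics. If the interaction is only Lipschitz, the obstruction persists even with nondegenerate noise and the usual Euler hierarchy. Consider
$$\mathrm dX_t=a(t,\mathbb EX_t)\,\mathrm dt+\mathrm dW_t,\qquad X_0=0\in\mathbb R^5,\qquad0\le t\le1.$$
The drift $a(t,m)$ is bounded by one. It is Lipschitz in $m$ and $\alpha$-Hölder in $t$, both with constant one, where $0<\alpha\le1$. A run of type $(\ell,J)$ is now the Euler scheme with step $2^{-\ell}$ and $J$ particles, at cost $J2^\ell$.

By Grönwall's inequality, one run estimates $\mathbb EX_1$ with error $\mathcal O(J^{-1/2}+2^{-\alpha\ell})$. Accuracy $\epsilon$ thus costs $\lesssim\epsilon^{-2-1/\alpha}$.

**Proposition 1.** For small $\epsilon$, every multiple-ensemble strategy that is $\epsilon$-accurate for all such drifts has worst-case expected cost $\gtrsim\epsilon^{-2-1/\alpha}$.

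*Proof.* Write $m=(m_x,m_z)\in\mathbb R\times\mathbb R^4$, let $L\ge1$, and put $r=2^{-\alpha L}$. Compare $a=0$ with the drift whose only nonzero component is
$$a_x(t,m)=\min\Bigl\{\operatorname{dist}\bigl(t,\ [0,\tfrac12]\cup2^{-L}\mathbb Z\bigr)^\alpha,\ (r-|m_z|)_+\Bigr\}.$$
The exact mean has $m_z=0$, so the two values of $\mathbb EX_1$ differ by $\gtrsim r$.

A run can distinguish the drifts only if $\ell>L$ and its empirical $z$-mean enters the ball of radius $r$ after time $1/2$. This mean is $J^{-1/2}$ times a standard Brownian motion $B$ in $\mathbb R^4$. Started from $w$, such a motion hits the centered ball of radius $\rho$ with probability at most $\rho^2/|w|^2$. The probability in question is therefore at most $Jr^2\,\mathbb E|B_{1/2}|^{-2}=Jr^2$.

The proof of Lemma 4 now gives expected cost $\gtrsim2^Lr^{-2}$. Take $r$ to be a sufficiently large multiple of $\epsilon$. ∎

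Improved rates for multilevel and multi-index combinations of particle systems, such as those in [11, 21], therefore cannot hold on this whole class.

## 9 Conclusions

We have determined the cost of keeping ensembles separate in multilevel ensemble Kalman methods. A fine model is informative only where it is evaluated, and an isolated ensemble places its particles with an error of order $J^{-1/2}$. For a model with $s$ derivatives, the finest level may therefore need $\epsilon^{-2/s}$ particles. In a globally coupled ensemble, cheap particles supply an accurate gain for the expensive ones.

For the EnKF, the DEnKF and EKI, this gives single-ensemble MLMC a polynomial worst-case advantage exactly when $\gamma/\beta>1-1/s$. The jackknife algorithm attains the best exponent available to separate ensembles in that range. For infinitely smooth models, for EKS, and for filters with nondegenerate additive noise, separate ensembles come arbitrarily close to the single-ensemble exponent. This is consistent with the constant factors observed in [13].

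Our results concern a fixed number of time steps, and we have not studied how the constants depend on $N$ or on the dimension. The number of runs in (4) grows exponentially with $s$, so the practical value of high orders remains to be tested. The lower bound for EKI uses a singular initial law, and we have not determined the optimal exponent for EKI with a Gaussian one.

## Appendix A. Verification of the assumptions for specific methods

**Lemma 9.** Examples 1–3 satisfy Assumption 3, with constants that depend on the model only through a bound on $|\bar\theta|$. Example 4 satisfies Assumption 3 if $u_0$ has a positive definite covariance.

*Proof.* Means and covariances are polynomials in $\theta$, and the covariances are positive semi-definite on $\mathcal D$.

In Examples 1–3, $\Psi_n$ is affine in $(u,v,\xi)$. Its coefficients are polynomials in $\theta$ and in one inverse $(S+\Gamma)^{-1}$, where $S$ is polynomial in $\theta$ and positive semi-definite on $\mathcal D$. This inverse is bounded by $|\Gamma^{-1}|$ on $\mathcal D$. It remains smooth and bounded on a ball around $\bar\theta_n$ whose radius depends only on the method and a bound on $|\bar\theta_n|$.

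In Example 4, $(\Gamma_0+\tau_nC)^{-1}$ is treated in the same way. The square root grows at most polynomially on $\mathcal D$ and is smooth near every positive definite matrix. If $\bar u_n$ has a positive definite covariance, the independent noise term in $\bar u_{n+1}$ is nondegenerate. By induction, all mean-field covariances are positive definite. ∎

**Lemma 10.** In the setting of Theorem 3, the conditional covariance of $u_{n+1}$ given $u_n$ is positive definite for prescribed statistics near $\bar\theta_n$.

*Proof.* By continuity it suffices to consider $\bar\theta_n$ itself. For EKS, the claim was shown in the previous proof.

For the filters, the covariance is at least $(I-tK_nH)\Sigma(I-tK_nH)^\top$, with $t=1$ for the EnKF and $t=1/2$ for the DEnKF. The nonzero eigenvalues of $K_nH$ are those of $HK_n=S(S+\Gamma)^{-1}$, where $S$ is positive semi-definite. They lie in $[0,1)$, so $I-tK_nH$ is invertible. ∎
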